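# The price of smoothness in projection-free dynamics for constrained composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a smooth, globally convergent dynamics can solve strongly convex programs with inequality constraints. The lower bounds apply to every autonomous dynamics on $\mathbb R^N$ with uniformly ultimately bounded trajectories, near any problem at which a constraint changes status. If the dynamics is $C^2$, its worst-case error is at least $ct^{-2N}$. If it is $C^\infty$ and globally convergent, its exponential rate drops to $p^{1/N-o(1)}$ or less on problems at distance $p\to0$ from the change, and the exponent $1/N$ is sharp. If it is real analytic, it cannot be globally convergent at all. Conversely, for every $k$ we construct a $C^\infty$ first-order dynamics, with a number of states linear in $k$, that solves constrained composite problems from every initial state with worst-case error $O(t^{-k})$. It converges exponentially whenever strict complementarity holds.

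## 1. INTRODUCTION

Primal-dual dynamics solve a constrained convex program by letting the decision variable and the multipliers evolve together. They go back to Arrow, Hurwicz and Uzawa [2] and are widely used in network optimization [10]. Inequality constraints and nonsmooth regularizers are usually handled by a projection, a max operator or a proximal map, so the vector field is not differentiable.

These nonsmooth dynamics have strong guarantees. Global exponential stability holds under rank conditions for the proximal augmented Lagrangian (PAL) flow [7] and for the augmented primal-dual flow with affine constraints [16]. Tang, Qu and Li [18] prove semi-global exponential stability for convex constraints under the linear independence constraint qualification (LICQ). Liu and Hu [13] characterize global exponential stability of Fischer–Burmeister dynamics, and Karafyllis and Krstic [11] construct globally convergent locally Lipschitz solvers.

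A smooth vector field would be easier to analyze and to simulate. Multiplicative multiplier dynamics provide one [9]. Ni, Qiu and Xiao [15] combine such a mirror ascent with the PAL, aiming at a fully smooth dynamics that converges globally and exponentially under general convex constraints. Their exponential convergence theorem does not hold as stated (Remark 3.2). Related defects of mirror methods are known. Azizian et al. [3] obtain the rate $1/t$ for entropic methods at degenerate boundary solutions, and Chen, Li and So [6] exhibit spurious stationary points of Bregman methods.

Those results concern particular methods. They leave open whether some other smooth design, using momentum, filters or higher derivatives, reaches the goal of [15]. The implicit function theorem excludes a Hurwitz equilibrium at a degenerate problem. It does not bound the speed of the estimate when internal states are allowed to drift or oscillate.

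This paper answers the question for all bounded autonomous designs. The results are in the spirit of the obstructions to smooth stabilization [5] and to Nash-convergent game dynamics [14]. The contributions are the following.

- Firstly, no $C^2$ dynamics converges exponentially uniformly across a change of active set. With $N$ states the worst-case error is at least $ct^{-2N}$ (Theorem 4.2).
- Secondly, every analytic dynamics, and in particular every polynomial one, has equilibria that report a wrong solution (Theorem 4.4). A $C^\infty$ dynamics can avoid them, but then it has eigenvalues of modulus at most $p^{1/N-o(1)}$ (Theorem 4.5). Section 5 attains this exponent for every $N$.
- Lastly, every polynomial rate is achievable. Theorem 4.8 gives a $C^\infty$ first-order dynamics with error at most $C(1+t)^{-k}\exp(-c\Delta^{1/k}t)$, where $\Delta\ge0$ measures strict complementarity and the constants do not depend on $\Delta$.

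The best worst-case rate is therefore exponential for Lipschitz dynamics and polynomial, with exponent of order $N$, for smooth ones. Analytic dynamics have no worst-case convergence. To our knowledge, neither the lower bounds nor the construction were known.

Section 2 collects the tools and Section 3 defines the problems and dynamics. Section 4 proves the lower bounds and then gives the construction. Section 5 works out an example, and Section 6 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $[v]_+=\max\{v,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

A *branch* is the germ at $p=0^+$ of a curve $z=\zeta(p^{1/\nu})$ in $\mathbb R^N\times\mathbb R$, where $\zeta$ is analytic at $0$ and the integer $\nu\ge1$ is minimal. Bounded subanalytic sets include those defined by finitely many analytic equations and inequalities on a compact box. They are closed under finite unions, differences and projections. We use three classical facts [4, 8].

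- **(S1)** A bounded subanalytic subset of $\mathbb R$ is a finite union of points and intervals.
- **(S2)** A bounded subanalytic subset of $\mathbb R^N\times\mathbb R$ with finite fibres over all small $p>0$ is, over some interval $(0,p_1)$, a finite disjoint union of branches.
- **(S3)** If $a,b$ are continuous subanalytic functions on a compact subanalytic set and $b=0$ wherever $a=0$, then $|b|^M\le C|a|$ for some integer $M\ge1$.

The *mate* of a branch is the curve $(z,p)=(\zeta(\sigma),\sigma^\nu)$ with $\sigma<0$. The next lemma expresses the classical fact that half-branches of a real analytic curve come in pairs [17].

**Lemma 2.1.** *(1) A function analytic near $(\zeta(0),0)$ has the same order in $|p|$, possibly infinite, on a branch and on its mate.*

*(2) Let $\mathcal S$ consist of an odd number of branches. Suppose that whenever the mate of a member lies over $p>0$, it belongs to $\mathcal S$. Then the mate of some member lies over $p<0$.*

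**Proof:** For (1), expand the function in powers of $\sigma$. For (2), note that the mate lies over $p<0$ when $\nu$ is odd. When $\nu$ is even, minimality gives $\zeta(-\sigma)\not\equiv\zeta(\sigma)$, so the mate is a different branch. If every $\nu$ were even, taking mates would be an involution of $\mathcal S$ without fixed points, which is impossible. ∎

We also need a one-sided inequality of Landau–Kolmogorov type.

**Lemma 2.2.** *Let $y\in C^k[t-b,t]$ satisfy $|y|\le M_0$ and $y^{(k)}\ge-M_k$, with $M_k\ge0$. Then, with $C$ depending only on $k$,*
$$y^{(j)}(t)\ge-C\,(b^{-j}M_0+b^{k-j}M_k),\qquad 0\le j\le k.$$

**Proof:** We prove the bound for $y^{(j)}$ on all of $I_j=[t-2^{j-k}b,t]$, by downward induction. It is trivial for $j=k$. By the mean value theorem for finite differences, the left half of $I_{j+1}$ contains a point where $|y^{(j)}|\le Cb^{-j}M_0$. Integrating the bound for $y^{(j+1)}$ from this point gives the bound on $I_j$. ∎

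If $|y^{(k)}|\le M_k$, applying the lemma to $\pm y$ bounds $|y^{(j)}(t)|$.

## 3. Problem formulation

Consider the composite problem
$$\mathcal P:\qquad \min_{x\in\mathbb R^n}\ f(x)+\|Tx\|_1\quad\text{subject to}\quad g(x)\preccurlyeq0,\quad h(x)=0,\tag{3.1}$$
with $g:\mathbb R^n\to\mathbb R^r$, $h:\mathbb R^n\to\mathbb R^s$ and $T\in\mathbb R^{m\times n}$. The cases $s=0$ and $m=0$ are allowed.

**Assumption 1.** The function $f$ is $\alpha$-strongly convex, each $g_i$ is convex, $f$ and $g$ are $C^2$, and $h$ is affine.

Put $q(x)=\mathrm{col}(g(x),h(x),Tx)$, and let $\Pi$ be the projection onto $\mathcal I=\mathbb R^r_+\times\mathbb R^s\times[-1,1]^m$. A Karush–Kuhn–Tucker (KKT) pair $w^*=(x^*,\lambda^*)$ is a solution of
$$\nabla f(x^*)+\nabla q(x^*)^\top\lambda^*=0,\qquad \lambda^*=\Pi(\lambda^*+q(x^*)).\tag{3.2}$$

The components of $\Pi$ have the forms $[v]_+$, $v$ and $[v+1]_+-[v-1]_+-1$. Thus, with $w=(x,\lambda)$, the only nonsmooth terms in $\Pi(\lambda+q(x))$ are $\ell=r+2m$ expressions $[u_i(w)]_+$. Each *switching function* $u_i$ equals $\lambda_j+q_j(x)$ or $\lambda_j+q_j(x)\pm1$ for some $j$. Define
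$$\Delta=\prod_{i=1}^{\ell}|u_i(w^*)|.$$
Strict complementarity holds exactly when $\Delta>0$.

The lower bounds concern a constraint that changes status. Let $\mathcal P_p$ be (3.1) with the first inequality replaced by $g_1(x)+p\le0$, and let $x^*(p)$ be its solution.

**Assumption 2.** Problem $\mathcal P$ has a KKT pair with $g_1(x^*)=\lambda_1^*=0$, and $\mathcal P_p$ is feasible for $|p|\le p_0$, where $p_0>0$.

**Lemma 3.1.** *Under Assumptions 1 and 2, $-g_1(x^*(p))=[p]_+$ for $|p|\le p_0$.*

**Proof:** Since $\lambda_1^*=0$, the point $x^*$ is the unique solution of the problem with the first inequality deleted. For $p\le0$ it is feasible for $\mathcal P_p$, so $x^*(p)=x^*$. For $p>0$ the first inequality must be active. Otherwise convexity would give $x^*(p)=x^*$, which is infeasible. ∎

A *dynamics with $N$ states* for this family is a system
$$\dot z=F(z,p),\qquad x=H(z,p),\qquad z\in\mathbb R^N.\tag{3.3}$$
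We call it $C^2$, $C^\infty$ or analytic if $F$, $H$ and $g_1$ have that regularity, jointly in their arguments. This covers any method built by smooth operations from its state and from values and derivatives of smooth data, because $p$ only shifts the value of $g_1$. No primal-dual structure is required, and $z(t)$ need not converge.

The dynamics is *bounded* if there is $R_0$ with the following property. For every bounded set $U$ there is $t_U$ such that all solutions with $z(0)\in U$ and $|p|\le p_0$ exist for $t\ge0$ and satisfy $|z(t)|\le R_0$ for $t\ge t_U$. With $B=\{|z|\le R_0+1\}$, the *worst-case error* is
$$\mathcal E(t)=\sup\{|x(t)-x^*(p)|:\ z(0)\in B,\ |p|\le p_0\}.$$
An equilibrium is *spurious* if $H(z,p)\ne x^*(p)$ there. A dynamics whose estimate converges to $x^*(p)$ from every initial state has no spurious equilibria.

The construction uses a quantitative form of LICQ, which places no lower bound on $\Delta$.

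**Assumption 3.** For some constants $R,L,\kappa>0$:

1. there is a KKT pair with $|w^*|\le R/2$;
2. the $C^2$ norms of $f$ and $q$ on $\{|x|\le2R\}$ are at most $L$;
3. $|\nabla q(x^*)^\top v|\ge\kappa|v|$ for every $v$ supported on $\mathcal J=\{i:|q_i(x^*)|\le\kappa\}$.

**Remark 3.2.** For $f(x)=x^2/2$ with the single constraint $x+p\le0$, the dynamics of [15] is
$$\dot x=-x-\lambda,\qquad \dot\lambda=\frac{\lambda(x+p)}{1+\eta\lambda}.$$
For $p>0$ the origin is a spurious equilibrium. For $p=0$ and $\lambda(0)>0$, the function $\ln\lambda+\eta\lambda$ has derivative $x$. Exponential decay of $x$ would then give $\lambda\to\lambda_\infty>0$ and $\dot x\to-\lambda_\infty$, a contradiction. The proof in [15] rests on its Lemma 4.1, which asserts strong concavity in multipliers that enter the PAL affinely.

## 4. Optimization dynamics and convergence analysis

### 4.1. Limits of smooth dynamics

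Throughout this subsection Assumptions 1 and 2 hold and (3.3) is bounded. Put
$$Y(z,p)=-g_1(H(z,p)).$$
By Lemma 3.1, $|Y-[p]_+|\le C|H-x^*(p)|$ on $B$. In particular, $Y=[p]_+$ at every equilibrium that is not spurious. We start with a standard degree computation [12].

**Lemma 4.1.** *For $|p|\le p_0$, all equilibria lie in $\{|z|\le R_0\}$, and $F(\cdot,p)$ has degree $(-1)^N$ on $B$.*

**Proof:** Boundedness places all equilibria and periodic orbits in $\{|z|\le R_0\}$. Let $\phi_t$ be the flow. The homotopy $(\phi_t(z)-z)/t$, which equals $F$ at $t=0$, therefore never vanishes on $\partial B$. For large $t$ we have $|\phi_t(z)|<|z|$ on $\partial B$, so this field is homotopic to $-z$. ∎

**Theorem 4.2.** *Every bounded $C^2$ dynamics with $N$ states satisfies $\mathcal E(t)\ge c\,t^{-2N}$ for all $t\ge1$ and some $c>0$.*

**Proof:** By Lemma 4.1 there is an equilibrium for $p=0$. Take it as the origin of coordinates. If $Y(0,0)\ne0$, then $\mathcal E\ge c$. Otherwise write
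$$F=Az+F_p\,p+\mathcal R(z,p),\qquad Y=a^\top z+a_0p+O(|z|^2+p^2).$$
For $|z|,|p|\le2\rho$, the remainder $\mathcal R$ is $O(\rho^2)$ and has Lipschitz constant $O(\rho)$.

Let $P_s,P_c,P_u$ be the stable, center and unstable spectral projections of $A$. Let $d\le N$ be the largest size of a Jordan block on the imaginary axis, with $d=0$ if there is none. Then $|e^{tA}P_c|\le C(1+|t|)^{d-1}$ for all real $t$. Fix $\tau\ge1$ and define the Lyapunov–Perron operator on $C([0,\tau],\mathbb R^N)$ by
$$(\mathcal G\varphi)(t)=\int_0^te^{(t-\sigma)A}(P_s+P_c)\varphi(\sigma)\,d\sigma-\int_t^\tau e^{(t-\sigma)A}P_u\varphi(\sigma)\,d\sigma .$$
The function $\mathcal G\varphi$ solves $\dot z=Az+\varphi$. With $\Gamma=\max_{0\le t\le\tau}|a^\top e^{tA}P_c|$ and the supremum norm,
$$\|\mathcal G\varphi\|\le C\tau^d\|\varphi\|,\qquad |a^\top(\mathcal G\varphi)(\tau)|\le C(1+\tau\Gamma)\|\varphi\|.$$

Set $\rho=\vartheta\tau^{-d}$, where $\vartheta>0$ is small. All constants below are independent of $\tau$ and $\vartheta$. Suppose that $\dot v=Av+F_p\,p$, $\|v\|\le\rho$ and $|p|\le\rho$. Then $z\mapsto v+\mathcal G\mathcal R(z,p)$ is a contraction of the ball $\|z\|\le2\rho$. Its fixed point is a trajectory of (3.3) in $B$, and its output at time $\tau$ is
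$$Y=a^\top v(\tau)+a_0p+O\big((1+\tau\Gamma)\rho^2\big).\tag{4.1}$$

*Case 1: $a^\top P_c=0$.* Then $\Gamma=0$. Take $p=\pm\varepsilon$ and $v=\pm\varepsilon\,\mathcal GF_p$, where $\varepsilon=c_1\rho\tau^{-d}$ and $c_1\le1$ is a constant ensuring $\|v\|\le\rho$. By (4.1), the two outputs sum to $O(\rho^2)$. The two correct values sum to $\varepsilon$. Hence
$$C\mathcal E(\tau)\ge(c_1\vartheta-C\vartheta^2)\,\tau^{-2d}.$$

*Case 2: $a^\top P_c\ne0$.* Then $d\ge1$ and $\Gamma\ge|a^\top P_c|>0$. Choose $t_*\in[0,\tau]$ and a unit vector $v_0$ with $a^\top e^{t_*A}P_cv_0=\Gamma$. Take $p=0$ and
$$v(t)=c_1\rho\,\tau^{1-d}e^{(t-\tau+t_*)A}P_cv_0,$$
with $c_1$ again ensuring $\|v\|\le\rho$. The correct output is $0$, so (4.1) gives
$$C\mathcal E(\tau)\ge\Gamma\,(c_1\vartheta-C\vartheta^2)\,\tau^{1-2d}.$$

In both cases a small fixed $\vartheta$ yields $\mathcal E(\tau)\ge c\tau^{-2d}\ge c\tau^{-2N}$. ∎

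**Remark 4.3.** Fixing the initial state does not restore a uniform exponential rate if, for $p=0$, the trajectory converges to an equilibrium with no eigenvalue of positive real part. To see this, linearize along that trajectory and let $\mathcal G$ be the forward variation-of-constants operator on $[0,\tau]$. Its norm is at most some $\Lambda=e^{o(\tau)}$ with $\Lambda\ge1$. Apply the same contraction with $\rho=\vartheta\Lambda^{-2}$ and $\varepsilon=c_1\rho/\Lambda$. The second difference of the output over $p=-\varepsilon,0,\varepsilon$ is at most $C\Lambda\rho^2\le\varepsilon/2$, while that of $[p]_+$ is $\varepsilon$. The worst error over $p$ is thus at least $e^{-o(\tau)}$.

For analytic dynamics the obstruction is stronger.

**Theorem 4.4.** *Every bounded analytic dynamics has spurious equilibria for arbitrarily small $|p|$. In particular, it is not globally convergent on the family $\mathcal P_p$, and $\inf_t\mathcal E(t)>0$.*

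**Proof:** Suppose not, and decrease $p_0$ so that no equilibrium is spurious. By (S3), for some $M$,
$$|Y-[p]_+|^M\le C|F|\quad\text{on }B\times[-p_0,p_0].\tag{4.2}$$
The equilibrium set may be highly singular, so we perturb it. By the theorems of Sard and Fubini, there is $v\in\mathbb R^N$ such that $p^{2M}v$ is a regular value of $F(\cdot,p)$ on $B$ for almost every $p\in(0,p_0)$. By (S1), the exceptional $p$ are finite in number. Let
$$Z=\{(z,p)\in B\times[-p_0,p_0]:\ F(z,p)=p^{2M}v\}.$$
By Lemma 4.1, the fibre of $Z$ over each small $p>0$ has odd cardinality. By (S2), $Z$ consists there of an odd number of branches. Their endpoints are equilibria for $p=0$, hence interior to $B$. Lemma 2.1(1) then shows that their mates also lie in $Z$. By Lemma 2.1(2), some branch has its mate over $p<0$.

By (4.2), $Y=[p]_++O(p^2)$ on $Z$. Thus $Y-p=O(p^2)$ on that branch, and therefore on its mate. But on the mate we also have $Y=O(p^2)$. This is a contradiction. ∎

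A $C^\infty$ dynamics can escape this argument, but only by having very slow modes.

**Theorem 4.5.** *Consider a bounded $C^\infty$ dynamics with $N$ states and no spurious equilibria. For every $\delta\in(0,1)$ there are arbitrarily small $p>0$ and equilibria $z$ with*
$$|\det D_zF(z,p)|<p^{1-\delta}.$$
*Such an equilibrium has an eigenvalue of modulus less than $p^{(1-\delta)/N}$. If it is exponentially stable with rate $\gamma$, then $\gamma<p^{(1-\delta)/N}$.*

**Proof:** Suppose that $|\det D_zF|\ge p^{1-\delta}$ at all equilibria with small $p>0$. By compactness, the implicit function theorem and Lemma 4.1, these equilibria form an odd number of smooth curves $z(p)$. Cramer's rule gives $|z'(p)|\le Cp^{\delta-1}$. Each curve therefore has a limit as $p\downarrow0$ and stays within $O(p^\delta)$ of it. Some point $\bar z$ is the limit of an odd number of the curves.

Let $P$ and $Q$ be the Taylor polynomials of $F$ and $Y$ at $(\bar z,0)$, of degree $M\ge5/\delta$. Call the germ of a continuous curve $z(p)$ on one side of $p=0$ *admissible* if
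$$|z(p)-\bar z|=O(|p|^\delta),\qquad|\det D_zP(z(p),p)|\ge c|p|^{1-\delta}\quad\text{for some }c>0.$$
In any region $|z-\bar z|=O(|p|^\delta)$, the differences $F-P$, $D_z(F-P)$ and $Y-Q$ are $O(|p|^5)$. Admissibility is therefore unchanged if $P$ is replaced by $F$.

Let $z(p)$ be admissible, and let $\Psi$ be $F(\cdot,p)$ or $P(\cdot,p)$. For small $|p|$ and $|z-z(p)|\le|p|$,
$$|D\Psi(z(p))^{-1}|\le C|p|^{\delta-1},\qquad|D\Psi(z(p))^{-1}D\Psi(z)-I|\le C|p|^\delta\le\tfrac12 .$$
Both maps are thus injective on this ball. If one of them vanishes at $z(p)$, the contraction principle gives a zero of the other at distance $O(|p|^4)$. This zero depends continuously on $p$ and again forms an admissible curve. Hence, on each side of $p=0$, the admissible curves of zeros of $F$ and of $P$ are in bijection, and corresponding curves are $O(|p|^4)$ apart.

It follows that $P$ has an odd number of admissible curves of zeros over $p>0$. The nondegenerate zeros of $P$ near $(\bar z,0)$ form a semialgebraic set with finite fibres, so these curves are branches by (S2). Apply Lemma 2.1(1) to $P$, $|z-\bar z|^2$ and $\det D_zP$. It shows that their mates are also admissible curves of zeros of $P$. By Lemma 2.1(2), one of the branches has its mate over $p<0$.

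On that branch $Q-p=O(p^4)$, because $Y=p$ at the corresponding equilibria. The same estimate holds on the mate. The curve of zeros of $F$ corresponding to the mate then consists of equilibria with $p<0$ and $Y=p+O(p^4)\ne0$. They are spurious, a contradiction. ∎

### 4.2. Design of a smooth comparator

To attain fast rates we must determine the sign of a small signal quickly, from any initial state, with a smooth bounded system. A chain of $k$ integrators raises an input of size $\eta$ to order one in time $\eta^{-1/k}$. We keep the chain bounded by a common leak, much as the continuous-time power method normalizes a linear flow.

Let $\chi(z)=5\exp(-1/(|z|^2-1))$ for $|z|>1$, and $\chi(z)=0$ otherwise. The *comparator* $\dot z=\Phi_k(z,v)$ on $\mathbb R^k$ is
$$\dot z_1=v-\chi(z)z_1,\qquad\dot z_j=z_{j-1}-\chi(z)z_j\quad(2\le j\le k).\tag{4.3}$$
Inputs $v(t)$ are continuous with $|v|\le1$. For $|z|\ge2$ we have $\chi\ge3$ and $\frac{d}{dt}|z|\le-3$. Hence the ball $|z|\le2$ is invariant and is reached by time $|z(0)|$.

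**Lemma 4.6.** *There are constants $c_k\in(0,\frac12]$ and $C_k$ such that the following hold for $|z(0)|\le2$ and $\eta\in(0,1]$.*

*(1) If $v\ge\eta$ on $[0,t]$ and $t\ge C_k\eta^{-1/k}$, then $z_k(t)\ge c_k$. If instead $v\le-\eta$, then $z_k(t)\le-c_k$.*

*(2) If $v\ge\eta$ on $[0,t]$, then $\int_0^t\chi\ge\eta^{1/k}t/C_k-1$.*

*(3) If $|v|\le\eta$ on $[0,\infty)$, then $\int_t^{t+S}\chi\le C_k(1+\eta^{1/k}S)$ for all $t\ge\eta^{-1/k}$ and $S\ge0$.*

**Proof:** Put $\xi(t)=\exp\int_0^t\chi$, $y=\xi z_k$ and $W=\xi|z|$. Then
$$y^{(j)}=\xi z_{k-j}\ \ (0\le j<k),\qquad y^{(k)}=\xi v,\qquad W^2=\sum_{j<k}|y^{(j)}|^2\le4\xi^2 .$$
The function $\xi$ is nondecreasing, and $\dot\xi>0$ only when $W>\xi$. Consequently
$$\xi(t)\le\max\Big\{\xi(\sigma),\ \max_{[\sigma,t]}W\Big\}\qquad(\sigma\le t).\tag{4.4}$$

(1) and (2). Let $b=K\eta^{-1/k}$ with $K\ge1$. Lemma 2.2 gives $y^{(j)}(b)\ge-Cb^{-j}\xi(b)$. Since $y^{(k)}\ge\eta\,\xi(b)$ on $[b,2b]$, Taylor's formula yields
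$$y^{(j)}(2b)\ge(K^k/k!-C)\,b^{-j}\xi(b),\qquad0\le j<k.$$
Fix $K$ so that the bracket is at least $6$. Then $2\xi(2b)\ge y(2b)\ge6\xi(b)$, so $\int_0^{2b}\chi\ge1$. Repeating this on consecutive intervals of length $2b$ proves (2).

From time $2b$ on, all $y^{(j)}$ with $j<k$ are positive and increasing. For $t\ge3b$, Taylor's formula also gives $y(t)\ge K^k\xi(2b)/k!\ge\xi(2b)$. Thus (4.4) implies $\xi(t)\le W(t)$. Lemma 2.2 on $[t-\delta,t]$, with $\delta\le1$, now gives
$$\xi(t)\le W(t)\le C\delta^{-k}y(t)+C\delta\,\xi(t).$$
Choosing $C\delta\le\frac12$ bounds $z_k=y/\xi$ from below. The case $v\le-\eta$ follows by symmetry.

(3) Now let $b=\delta\eta^{-1/k}$, with $\delta\le1$ fixed below. If $b\le1$, the claim follows from $\chi\le5$. Otherwise, for $t\ge b$, Lemma 2.2 gives $|y^{(j)}(t)|\le Cb^{-j}\xi(t)$, with $C$ independent of $\delta$. Taylor's formula then gives
$$W\le C\xi(t)+C\delta^k\xi(t+b)\quad\text{on }[t,t+b].$$
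If $C\delta^k\le\frac12$, (4.4) yields $\xi(t+b)\le C\xi(t)$. Summing $\int\chi$ over consecutive intervals of length $b$ proves (3). ∎

### 4.3. Projection-free primal-dual dynamics of arbitrary order

In this subsection Assumptions 1 and 3 hold. Unless stated otherwise, constants depend only on $\alpha,R,L,\kappa,k$ and the dimensions.

We start from the nonsmooth PAL field of [7, 16, 18],
$$G_0(w)=\big(-\nabla f(x)-\nabla q(x)^\top\Lambda,\ \ \Lambda-\lambda\big),\qquad\Lambda=\Pi(\lambda+q(x)).$$
Choose a $C^\infty$ function $\beta$ with values in $[0,1]$, equal to $1$ for $|w|\le R$ and to $0$ for $|w|\ge2R$. Set
$$G(w)=\beta(w)G_0(w)-(1-\beta(w))\,w.$$
The following estimate uses the Lyapunov function of Qu and Li [16]. We include the proof because the constants must not depend on $\Delta$.

**Lemma 4.7.** *There is a quadratic form $V$ in $w-w^*$ with $\frac14|w-w^*|^2\le V\le|w-w^*|^2$ and $\nabla V^\top G\le-cV$ everywhere.*

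**Proof:** Put $\tilde x=x-x^*$, $\tilde\lambda=\lambda-\lambda^*$, $y=\Lambda-\lambda$ and $K=\nabla q(x^*)$. Define
$$V=\tfrac12|w-w^*|^2+\gamma\,\tilde x^\top K^\top\tilde\lambda$$
with $\gamma>0$ small. First let $|w|\le2R$ and differentiate along $G_0$. The entries of $\Lambda$ and $\lambda^*$ attached to $g$ are nonnegative. Convexity and (3.2) therefore give
$$\tilde x^\top\big(\nabla f(x)+\nabla q(x)^\top\Lambda\big)\ge\alpha|\tilde x|^2+(\Lambda-\lambda^*)^\top\big(q(x)-q(x^*)\big).$$
The vectors $q(x)-y$ and $q(x^*)$ are normal to $\mathcal I$ at $\Lambda$ and $\lambda^*$, respectively. So the last term is at least $(\Lambda-\lambda^*)^\top y=\tilde\lambda^\top y+|y|^2$, and
$$\tfrac{d}{dt}\tfrac12|w-w^*|^2\le-\alpha|\tilde x|^2-|y|^2 .$$
Moreover, $\dot x=-K^\top\tilde\lambda+O(|\tilde x|+|y|)$ and $\dot\lambda=y$. For small $\gamma$, Young's inequality gives
$$\nabla V^\top G_0\le-c\big(|\tilde x|^2+|y|^2+|K^\top\tilde\lambda|^2\big).$$

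If $i\notin\mathcal J$, then $\lambda_i^*$ is the endpoint of its interval selected by the sign of $q_i(x^*)$. Hence $|y_i|\ge\min\{\kappa,|\tilde\lambda_i|\}-C|\tilde x|$. Since $|\tilde\lambda_i|\le3R$, this gives $|\tilde\lambda_i|\le C(|\tilde x|+|y|)$. Assumption 3 bounds the remaining entries, so $|\tilde\lambda|\le C(|\tilde x|+|y|+|K^\top\tilde\lambda|)$. Thus $\nabla V^\top G_0\le-cV$ for $|w|\le2R$.

For $|w|\ge R\ge2|w^*|$ we have $\nabla V^\top w\ge(\frac12-C\gamma)|w|^2\ge cV$. Combining the two bounds with weights $\beta$ and $1-\beta$ proves the lemma. ∎

In particular, the Lipschitz dynamics $\dot w=G(w)$ has a uniform exponential rate. We now remove its nonsmooth terms. Choose a $C^\infty$ gate $\theta:\mathbb R\to[0,1]$ with $\theta=0$ on $(-\infty,-c_k]$ and $\theta=1$ on $[c_k,\infty)$. Let $\widehat G$ be obtained from $G$ by replacing each $[u_i(w)]_+$ with $\theta(z^i_k)\,u_i(w)$. The proposed dynamics is
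$$\begin{aligned}
\dot w&=\varepsilon\,\chi(z^0)\,\widehat G,\\
\dot z^i&=\Phi_k\big(z^i,\ \tanh u_i(w)\big),\qquad i=1,\dots,\ell,\\
\dot z^0&=\Phi_{2k}\Big(z^0,\ \tanh\big(|\widehat G|^2+\textstyle\prod_iu_i(w)^2\big)\Big).
\end{aligned}\tag{4.5}$$
It has $N=n+r+s+m+(\ell+2)k$ states. Its right-hand side is a $C^\infty$ function of the state and of $\nabla f(x)$, $q(x)$ and $\nabla q(x)$. The comparator $z^i$ finds the sign of $u_i$. The comparator $z^0$ slows $w$ down enough for the gates to keep up.

**Theorem 4.8.** *For every $k\ge1$ there are $\varepsilon,c>0$ such that, for every problem satisfying Assumptions 1 and 3 and every initial state in $\mathbb R^N$, the solution of (4.5) satisfies*
$$|w(t)-w^*|\le C\,(1+t)^{-k}\exp\big(-c\,\Delta^{1/k}t\big),\qquad t\ge0.\tag{4.6}$$
*Only $C$ depends on the initial state, through a bound on its norm. No constant depends on $\Delta$. All solutions enter a fixed compact invariant set, in a time that is uniform over bounded sets of initial states.*

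**Proof:** Write $\chi_0=\chi(z^0)$, and let $v_0$ be the input of $z^0$.

(1) *Boundedness.* Each comparator reaches its ball of radius $2$ in bounded time. While $|w|\ge2R$, we have $\dot w=-\varepsilon\chi_0w$ and $v_0\ge\tanh(4R^2)$. By Lemma 4.6(2), the state enters the invariant set
$$\mathcal K=\{|w|\le2R,\ |z^i|\le2\text{ for }0\le i\le\ell\}$$
by a time $t_0$ bounded in terms of its initial norm. From now on $t\ge t_0$.

(2) *Basic estimates.* Put $\rho=\sqrt V$ and $D=\widehat G-G$. On $\mathcal K$,
$$|\widehat G|\le C\rho+|D|,\qquad|D|\le C_0\max_i\big|\theta(z^i_k)u_i-[u_i]_+\big|.$$
The $i$-th term in the maximum is at most $|u_i|$. It is zero when the gate agrees with the sign of $u_i$. By Lemma 4.7 there is $c_1\in(0,1]$ such that $|D|\le c_1\rho$ implies $\nabla V^\top\widehat G\le-cV$. Hence
$$|D|\le c_1\rho\quad\Longrightarrow\quad\dot V\le-c\,\varepsilon\chi_0V\ \text{ and }\ |\widehat G|\ge c\rho.\tag{4.7}$$
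Each $|u_i(w^*)|$ is at least $c\Delta$, because the other factors of $\Delta$ are bounded. So there is $c_2>0$ such that
$$\rho\le c_2\Delta\quad\Longrightarrow\quad|u_i(w)-u_i(w^*)|\le\tfrac12|u_i(w^*)|\ \text{ for all }i.\tag{4.8}$$
Let $\omega_0$ be a constant that bounds $\rho$, $|D|$ and $c_2\Delta$ on $\mathcal K$.

(3) *Halving the error.* We claim that the following holds for a small fixed $\varepsilon$. If $0<\omega\le\omega_0$, $\omega\ge c_2\Delta$ and $\max\{\rho,|D|\}\le\omega$ on $[t',\infty)$, then
$$\max\{\rho,|D|\}\le\omega/2\quad\text{on }[t'+C\omega^{-1/k},\infty).\tag{4.9}$$

On $[t',\infty)$ we have $|\widehat G|\le C\omega$ and $|\prod_iu_i|\le\Delta+C\omega\le C\omega$. Thus $v_0\le\min\{1,C\omega^2\}$. Lemma 4.6(3), with order $2k$, gives
$$\int_t^{t+S}\chi_0\le C(1+\omega^{1/k}S)\qquad\text{for }t\ge t'':=t'+C\omega^{-1/k}.$$
Fix $\vartheta>0$ with $\vartheta\omega_0\le1$ and $4C_0\vartheta\le c_1$. Put $\eta=\vartheta\omega$ and $S=C_k(\eta/2)^{-1/k}$. On any interval of length $S$ after $t''$, each $u_i$ varies by at most
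$$C\varepsilon\omega\int\chi_0\le C\varepsilon\,(1+\vartheta^{-1/k})\,\omega.$$
This constant $C$ is independent of $\varepsilon$ and $\omega$. Fix $\varepsilon$ so that the bound is at most $\vartheta\omega=\eta$.

Let $t\ge t''+S$. If $|u_i(w(t))|\ge2\eta$, then on $[t-S,t]$ the input $\tanh u_i$ keeps its sign and has modulus at least $\eta/2$. By Lemma 4.6(1), gate $i$ is correct at time $t$. Otherwise its error is at most $2\eta$. Therefore
$$|D|\le2C_0\eta\le c_1\omega/2\qquad\text{for }t\ge t''+S.$$

From then on, (4.7) applies whenever $\rho\ge\omega/2$. In particular, $\rho$ cannot leave $[0,\omega/2]$ once it is there. While $\rho\ge\omega/2$, we also have $v_0\ge c\omega^2$. By Lemma 4.6(2), the integral of $\chi_0$ over such an interval of length $S'$ is at least $c\omega^{1/k}S'-1$. By (4.7), $\rho$ reaches $\omega/2$ within time $C\omega^{-1/k}$. This proves (4.9).

(4) *The polynomial phase.* Apply (4.9) successively with $\omega_j=2^{-j}\omega_0$, as long as $\omega_j\ge c_2\Delta$. The waiting times form a geometric series, so the level $\omega_j$ is reached by time $t_0+C\omega_j^{-1/k}$. Thus $\rho\le C(1+t)^{-k}$ throughout this process. If $\Delta=0$, the process never stops and (4.6) follows.

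(5) *The exponential phase.* If $\Delta>0$, step (4) gives $\rho\le c_2\Delta$ for all $t\ge t_0+C\Delta^{-1/k}$. By (4.8), each $u_i$ then has constant sign and modulus at least $c\Delta$, and $v_0\ge c\Delta^2$. By Lemma 4.6(1), $D=0$ from a time $t_*\le t_0+C\Delta^{-1/k}$ on. Now (4.7) and Lemma 4.6(2) give
$$\rho(t)\le C\Delta\exp\big(-c\Delta^{1/k}(t-t_*)\big),\qquad t\ge t_*.$$
Both $\Delta$ and $\Delta^{1/k}t_*$ are bounded, and $\sigma^ke^{-c\sigma/2}$ is bounded for $\sigma\ge0$. Taking $\sigma=\Delta^{1/k}t$ gives (4.6) for $t\ge t_*$, with a smaller $c$. For $t\le t_*$, the exponential factor in (4.6) is bounded below and $\Delta\le C(1+t)^{-k}$, so step (4) suffices. ∎

**Remark 4.9.** Suppose that the data are $C^\infty$ and Assumptions 1–3 hold. Passing to $\mathcal P_p$ changes $G$ by $O(|p|)$. By Lemma 4.7, an ellipsoid of size $O(|p|)$ around $w^*$ is then invariant, so it contains an equilibrium, which is a KKT pair of $\mathcal P_p$. Hence, for small $p_0$, the problems $\mathcal P_p$ satisfy Assumption 3 with common constants.

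Theorems 4.2 and 4.8 therefore apply to the same family. For large $N$, the best exponent $e_N$ in a bound $\mathcal E(t)=O(t^{-e_N})$, over bounded $C^\infty$ dynamics with at most $N$ states, satisfies
$$\Big\lfloor\frac{N-n-r-s-m}{\ell+2}\Big\rfloor\le e_N\le2N .$$

## 5. Example

Consider the problem of minimizing $x^2/2$ subject to $x+p\le0$, for $|p|\le1$. Its solution is $x^*(p)=-[p]_+$, and $p$ is the value of the constraint at $x=0$. One comparator gives a bounded $C^\infty$ dynamics with $N$ states:
$$\dot z=\Phi_N(z,p),\qquad x=-p\,\theta(z_N).\tag{5.1}$$

The error never exceeds $|p|$. By Lemma 4.6(1), it is zero for $t\ge|z(0)|+C_N|p|^{-1/N}$. Hence (5.1) has no spurious equilibria and
$$\mathcal E(t)\le Ct^{-N}.$$
For this problem, $N\le e_N\le2N$.

We next show that (5.1) attains the exponent in Theorem 4.5. For $p\ne0$, an equilibrium has $\chi>0$ and $z_j=p\chi^{-j}$. It is unique, because these relations make $|z|$ decrease with $\chi$, while $\chi$ is nondecreasing in $|z|$. As $p\to0$, the condition $|z|>1$ forces $\chi\to0$. Thus $|z|\to1$, $z_j\to0$ for $j<N$, and $\chi\sim|p|^{1/N}$.

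Let $J$ be the lower shift matrix and $\mu=2(|z|^2-1)^{-2}$. The Jacobian at the equilibrium is $J-\chi I-\mu\chi zz^\top$. Write its eigenvalues as $\chi(\zeta-1)$. The matrix determinant lemma and the relations $z_{j-1}=\chi z_j$ give
$$\zeta^N+\sum_{l=1}^Na_l\,\zeta^{N-l}=0,\qquad a_l=\mu\sum_{j\ge l}z_j^2 .$$
As $p\to0$, we have $a_1\to\infty$ and $a_l/a_1\to1$. So $N-1$ roots tend to the $N$-th roots of unity other than $1$. Since the roots sum to $-a_1$, the real part of the remaining root tends to $-\infty$. For small $p\ne0$, every eigenvalue therefore has real part at most $-c|p|^{1/N}$. The exponent $1/N$ in Theorem 4.5 is optimal for every $N$.

The same problem shows the role of the hypotheses.

- *Boundedness is needed.* The analytic dynamics $\dot z=p$, $x=-p(1+\tanh z)/2$ gives the correct limit from every initial state, but $z$ is unbounded. Similarly, the polynomial systems of Anderson and Joshi [1] compute maxima at an input-independent speed on the open positive orthant, with auxiliary states that are not uniformly bounded.
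- *A prescribed initial state can exploit instability.* Take $\dot z=(z+p)(1-z^2)$ and $x=-p\,\theta(z)$, with $z(0)=0$. Then $|z|$ reaches $\frac12$ with the sign of $p$ by time $\frac43\ln(1+1/(2|p|))$, so the error is $O(e^{-3t/4})$ uniformly in $p$. The initial state is an unstable equilibrium for $p=0$, consistent with Remark 4.3.

## 6. Conclusions

A bounded autonomous dynamics on $\mathbb R^N$ cannot be twice continuously differentiable and converge exponentially, uniformly in the initial state, across a change of active set. Smooth dynamics can still converge from every initial state, at any prescribed polynomial rate and exponentially under strict complementarity. The number of states needed is proportional to the desired exponent. Analytic dynamics cannot converge from every initial state.

The exponent $1/N$ for the exponential rate is exact. For the worst-case error on the scalar problem, a factor of two remains between the attained exponent $N$ and the bound $2N$. We expect $N$ to be the true value for $C^\infty$ dynamics, but have not proved it.

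## References

[1] D. F. Anderson and B. Joshi: Chemical mass-action systems as analog computers: implementing arithmetic computations at specified speed. Theoret. Comput. Sci. (2025).

[2] K. J. Arrow, L. Hurwicz and H. Uzawa: Studies in Linear and Non-Linear Programming. Stanford University Press, 1958.

[3] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos: The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness. arXiv:2211.08043.

[4] E. Bierstone and P. D. Milman: Semianalytic and subanalytic sets. Publ. Math. IHÉS 67 (1988), 5–42.

[5] R. W. Brockett: Asymptotic stability and feedback stabilization. In: Differential Geometric Control Theory, Birkhäuser, 1983, 181–191.

[6] H. Chen, J. Li and A. M.-C. So: Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073.

[7] N. K. Dhingra, S. Z. Khong and M. R. Jovanović: The proximal augmented Lagrangian method for nonsmooth composite optimization. IEEE Trans. Automat. Control 64 (2019), 2861–2868.

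[8] L. van den Dries: A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. Bull. Amer. Math. Soc. 15 (1986), 189–193.

[9] H.-B. Dürr and C. Ebenbauer: A smooth vector field for saddle point problems. In: Proc. 50th IEEE Conference on Decision and Control, 2011.

[10] D. Feijer and F. Paganini: Stability of primal-dual gradient dynamics and applications to network optimization. Automatica 46 (2010), 1974–1981.

[11] I. Karafyllis and M. Krstic: Global dynamical solvers for nonlinear programming problems. arXiv:1512.06955.

[12] M. A. Krasnosel'skii and P. P. Zabreiko: Geometrical Methods of Nonlinear Analysis. Springer, 1984.

[13] K. Liu and J. Hu: Fischer–Burmeister-based multiplier dynamics in inequality-constrained optimization. arXiv:2611.02991.

[14] J. Milionis, C. Papadimitriou, G. Piliouras and K. Spendlove: Nash, Conley, and computation: impossibility and incompleteness in game dynamics. arXiv:2203.14129.

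[15] W. Ni, Y. Qiu and Y. Xiao: A projection-free dynamics for nonsmooth composite optimization. arXiv:2510.22173.

[16] G. Qu and N. Li: On the exponential stability of primal-dual gradient dynamics. IEEE Control Syst. Lett. 3 (2019), 43–48.

[17] D. Sullivan: Combinatorial invariants of analytic spaces. In: Proc. Liverpool Singularities Symposium I, Lecture Notes in Math. 192, Springer, 1971.

[18] Y. Tang, G. Qu and N. Li: Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization. Systems Control Lett. 144 (2020), 104754.
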